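\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Round Complexity of Guaranteed Cooperation\\ in Threshold Public Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a planner make sure that self-interested agents fund a public project, and how long does that take? We study the pivotal participation game of Chen, Tao and Yu, whose interventions make cooperation one equilibrium among others. Our planner commits to a lottery over external investments, drawn before play. It then watches the contributions for a number of rounds and sends private messages. It cannot refund, fine or exclude anyone. Cooperation is \emph{guaranteed} if the project succeeds under all play that survives a dynamic form of interim correlated rationalizability.

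We consider $n$-agent games in which the endowments cover the threshold, each endowment is an $O(1/n)$ fraction of it, and each agent's ratio of reward to endowment lies between two constants greater than one. For these games we prove that $\Theta(\log n)$ rounds are necessary and sufficient for a cheap guarantee. With fewer than $c\log n$ rounds, the planner must pay a $1-o(1)$ fraction of the threshold in expectation, however it designs the lottery and the messages. With $C\log n$ rounds, an explicit campaign pays an $o(1)$ fraction. This campaign needs only bounds on the agents' rewards, and it makes the project succeed in every Nash and correlated equilibrium.
\end{abstract}

\section{Introduction}

Suppose a levee can be built once enough landowners give up a strip of land, or a medical registry becomes useful once enough hospitals convert their records. Each participant would gladly contribute if the outcome depended on her. She may still hold back, because she fears that too few others will join, or because she hopes that enough others will. Can an organizer with little money and no authority remove both reasons?

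Chen, Tao and Yu~\cite{CTY} model such projects by the \emph{pivotal participation game}. They show that deciding whether a cooperative equilibrium exists is NP-complete, and they compute nearly cheapest subsidies that create one. Creating an equilibrium does not make anyone play it. Unless the subsidy lets a single agent complete the project, it remains an equilibrium for nobody to contribute.

We ask what it takes to leave success as the only rational outcome. Our planner runs a \emph{campaign}. It draws an external investment from a publicly known lottery. Then, over $r$ rounds, it observes who has contributed and sends private messages. Any agent may contribute in any round, and contributions are never returned. The campaign \emph{guarantees cooperation} if success follows from repeatedly deleting actions that are never best responses (Definition~\ref{def:guarantee}).

Our main result (Theorem~\ref{thm:main}) is that, in large groups with small endowments and bounded, strictly profitable returns, the cost of a guarantee falls from almost the whole project to almost nothing at $\Theta(\log n)$ rounds.

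We first prove the lower bound (Theorem~\ref{thm:lower}). When returns and total wealth are bounded, an $r$-round campaign can be sure of raising only $2^{O(r)}$ times the largest endowment. There is no restriction on the lottery, on the number of messages, or on how messages react to play.

We then show that exponential growth is attainable (Theorem~\ref{thm:upper}). The planner appeals to a fixed group, calls the first member who declines, and tosses a coin to decide whether to appeal again. A few rare drills make the last appeal persuasive. Only logarithmically many agents could ever be called in one run, yet the whole group contributes at the first appeal and everyone else stays out. The construction applies to any strict cooperative equilibrium with at least two contributors, provided that each endowment is below the threshold. The number of rounds depends on how strict the equilibrium is.

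\paragraph{Related works.}
Threshold participation games go back to Palfrey and Rosenthal~\cite{PR}. The classical remedies for their bad equilibria use money: substantial seed grants~\cite{And}, refunds~\cite{BL}, refunds with bonuses~\cite{Tab}, and ranked individual rewards~\cite{Seg,Win}.

For one-shot games, the power of information is much better understood. Rare events can determine play through chains of beliefs~\cite{Rub}, but the critical path theorem of Kajii and Morris~\cite{KM} and the potential arguments of Ui~\cite{Ui} and of Oyama and Takahashi~\cite{OT} limit their reach. Morris, Oyama and Takahashi~\cite{MOT} characterize what information can guarantee in binary-action supermodular games; see~\cite{FC} for recent algorithmic work. Our lower bound is a multi-round counterpart of these limits. Free riding makes our game non-supermodular, and the potential argument breaks down once one agent's action can change another's information.

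The closest dynamic results that we know are those of Basak and Zhou~\cite{BZ} and of Koh, Sanguanmoo and Uzui~\cite{KSU}. They remove coordination failure by disclosure over time, for a continuum of agents who have strategic complementarities and move at staggered times. Gale~\cite{Gal} studies irreversible investment under public observation, and Doval and Ely~\cite{DE} characterize the outcomes that some extensive form and some equilibrium can produce. We know of no earlier logarithmic upper or lower bound on the number of rounds.

Two ingredients of our campaign have precedents. Anchoring an elimination argument in a rare event and singling out the first deviator both appear in the mechanism of Abreu and Matsushima~\cite{AM}, which uses fines. Kleiman and Kilmer~\cite{KK} study how a priority order lets one sanction deter many people.

\section{Model}\label{sec:model}

A pivotal participation game $(\vec e,\vec m,\tau)$ has a threshold $\tau>0$ and $n$ agents. Agent $i$ has an indivisible endowment $e_i>0$ and a reward level $m_i\in(0,1)$. Write $e(S)=\sum_{i\in S}e_i$, $\bar e=\max_ie_i$, $\bar m=\max_im_i$ and $f(x)=x\one[x\ge\tau]$. If the planner invests $\delta\ge0$ and the set $S$ contributes, the project has \emph{value} $v=f(\delta+e(S))$, and agent $i$'s utility is
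\[
U_i=e_i\one[i\notin S]+m_iv .
\]
The project \emph{succeeds} if $\delta+e(S)\ge\tau$. Let $c_i=e_i/m_i$ be the value at which agent $i$ breaks even. As in~\cite{CTY}, a pair $(S,\delta)$ with $S\ne\emptyset$ is \emph{valid} if $S$ is a Nash equilibrium under $\delta$ and the project succeeds. Equivalently,
\begin{equation}\label{eq:valid}
\max\{\tau,c_i\}\le\delta+e(S)<\tau+e_i\qquad\text{for all }i\in S .
\end{equation}

\paragraph{Campaigns.}
An \emph{$r$-round campaign} uses independent, finitely supported \emph{draws} $\xi_1,\dots,\xi_r$. The first draw determines the investment $\delta$, and the \emph{cost} of the campaign is $\E[\delta]$. In round $t$, each agent receives a private message, possibly blank. It is a function of $\xi_{\le t}$ and of the record of who contributed in each earlier round. The agents who have not yet contributed then simultaneously choose to \emph{contribute} or to \emph{wait}. Utilities are determined by $\delta$ and the final set of contributors.

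The planner commits to the campaign, and the agents know its rules. They observe only their own messages and actions. Since messages may reveal anything about the past, public progress reports are a special case. A round-$t$ \emph{history} of an agent is a sequence of $t$ messages, received while she has not yet contributed. Histories of different agents are regarded as distinct. A \emph{plan} assigns an action to each of her histories.

\paragraph{Guarantees.}
Initially both actions are \emph{allowed} at every history. A \emph{conjecture} of agent $i$ assigns to each round-$t$ history of each other agent an allowed action, as a function of $\xi_{\le t}$. Thus she does not assume that the others' choices are independent of past draws, but she knows that nobody foresees future ones.

\begin{definition}\label{def:guarantee}
Let $h$ be a history of agent $i$ at which both actions are allowed. An action may be \emph{deleted} at $h$ if, for every distribution over conjectures under which $h$ has positive probability when $i$ waits, no optimal continuation takes that action at $h$. A profile of plans \emph{survives} a sequence of deletions if it uses only allowed actions. A campaign \emph{guarantees cooperation} if, after some sequence of deletions, the project succeeds with probability one under every surviving profile.
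\end{definition}

For $r=1$ this is interim correlated rationalizability~\cite{DFM}. It does not require the agents to agree on an equilibrium.

Our main theorem concerns the following games. For $R\ge2$, call an instance \emph{$R$-regular} if $n\ge2R^2$, $e([n])\ge\tau$, and
\[
e_i\le\frac{R\tau}{n},\qquad 1+\frac1R\le\frac{m_i\tau}{e_i}\le R\qquad\text{for all }i .
\]
These conditions imply $e([n])\le R\tau$ and $\bar m\le1/2$.

\begin{example}
Let $n\ge8$ be even, $\tau=n/2$, and $e_i=1$ and $m_i=4/n$ for all $i$. This instance is $2$-regular. Any half of the population is a cooperative equilibrium without investment, and each contributor doubles her endowment.
\end{example}

\begin{theorem}\label{thm:main}
Let $(\vec e,\vec m,\tau)$ be $R$-regular.
\begin{enumerate}
\item Every campaign that guarantees cooperation in at most $\frac{\log n}{4\log(14R)}$ rounds costs at least $(1-R/\sqrt n)\,\tau$.
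\item For every $\varepsilon\in(0,1)$, some campaign guarantees cooperation in $O(R^2\log(n/\varepsilon))$ rounds and costs at most $\varepsilon\tau$. It depends only on $\vec e$, $\tau$, $R$ and $\varepsilon$.
\end{enumerate}
\end{theorem}

We prove the first part in Section~\ref{sec:lower} and the second in Section~\ref{sec:upper}.

\section{Limits of Short Campaigns}\label{sec:lower}

For a single round, the potential argument of~\cite{MS,Ui} gives a bound even for Nash equilibria.

\begin{proposition}\label{prop:one}
If the project succeeds with probability one in every Nash equilibrium of a one-round campaign, then the campaign costs at least $(1-\bar m)\tau$.
\end{proposition}
\begin{proof}
Choose plans that maximize $\E[v-\sum_{i\in S}c_i]$. A deviation by agent $i$ changes her expected utility by $m_i$ times the change in this quantity, so the plans form an equilibrium. The maximum is nonnegative, since all agents could wait. Hence $\E[e(S)]\le\bar m\,\E[\sum_{i\in S}c_i]\le\bar m\,\E[v]$. Success means $v=\delta+e(S)\ge\tau$, so $\E[\delta]\ge(1-\bar m)\E[v]\ge(1-\bar m)\tau$.
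\end{proof}

With more rounds, an agent may contribute now merely because she expects to be persuaded later. Such incentives are not bounded by the potential. The next theorem shows that they grow at most exponentially.

\begin{theorem}\label{thm:lower}
Let $R\ge1$. Suppose that $e([n])\le R\tau$, $\bar m\le1/2$, and $m_i\tau\le Re_i$ for all $i$. For every $r$-round campaign and every sequence of deletions, there is a surviving profile whose expected total contribution is at most $(14R)^{2r}\,\bar e$.
\end{theorem}

The idea is as follows. An agent can be forced to contribute only if she expects a fair chance of success. In a crowded round, most agents are forced at a stage of the deletion process when many of their peers are still free to wait. The later rounds must therefore be able to replace those peers, and so to raise a comparable amount.

The difficulty is that an agent does not know which situation she is in. Her incentive may come from a different situation, with the same messages, in which she alone has waited. A single realization of the draws contains such a situation for every agent. Section~\ref{sec:influence} bounds the total incentive that can be borrowed in this way, and Section~\ref{sec:recursion} then carries out the idea above.

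\subsection{Ranks and Schedules}

Fix a campaign and a sequence of deletions. Call a history \emph{ranked} if waiting is deleted there, and has not been deleted earlier at any of its proper prefixes. List the ranked histories as $h_1,\dots,h_N$ in order of deletion. History $h_k$ has \emph{rank} $k$, belongs to agent $i(k)$, and lies in round $t(k)$. By definition, a ranked proper prefix of $h_k$ has rank greater than $k$, and a ranked proper extension has rank less than $k$.

A \emph{behavior} of a set of agents assigns an action to each of their histories, as a function of the draws so far. It is \emph{$k$-feasible} if it contributes at all ranks at most $k$ and waits at all unranked histories.

A $k$-feasible behavior of the agents other than $i(k)$ can serve as a conjecture when waiting is deleted at $h_k$. Indeed, contributing is never deleted at a ranked history, and waiting is still allowed at ranks above $k$. If waiting has already been deleted at an unranked history, that history has a prefix of rank below $k$. It is then never reached, and we may change the action there without affecting play. For the same reasons, the profile that contributes exactly at the ranked histories has the same play as a surviving profile.

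A \emph{schedule} is a sequence of integers $N=u_0\ge u_1\ge\dots\ge u_r\ge0$ in which $u_t$ is a function of $\xi_{\le t}$. In the \emph{play of $u$}, an agent who has not yet contributed does so in round $t$ exactly when her history has rank at most $u_t$. Let $X_t$ be the maximum, over schedules, of the expected amount contributed in rounds $t,\dots,r$, and let $X_{r+1}=0$. The constant schedule $N$ gives the surviving profile just described. So it suffices to prove
\begin{equation}\label{eq:goal}
X_1\le(14R)^{2r}\bar e .
\end{equation}

\subsection{Unavoidable Influence}\label{sec:influence}

A round-$s$ \emph{position} $z$ consists of $\xi_{\le s}$ and the record of contributions before round $s$. It determines the messages up to round $s$. Rank $k$ is \emph{live} at $z$ if $i(k)$ has not contributed and her current history is $h_k$ or a prefix of it.

Let $k$ be live at $z$, and fix a behavior of the other agents. We compare two plays from $z$ with the same future draws. In both, $i(k)$ waits until $h_k$. In the first she contributes at $h_k$. In the second she waits at $h_k$ and contributes at her next ranked history, if there is one. Let $D_k$ be her utility in the first play minus that in the second, and let $\Delta_k$ be the corresponding difference in the value $v$. Both are zero if $h_k$ does not occur. She always gives up her endowment in the first play, so
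\begin{equation}\label{eq:DDelta}
D_k\le m_{i(k)}\Delta_k .
\end{equation}
Because waiting was deleted at $h_k$, every $k$-feasible behavior of the others, followed from round $1$, satisfies
\begin{equation}\label{eq:deleted}
\E[D_k]\ge0 .
\end{equation}

Define the \emph{unavoidable influence} of rank $k$ at $z$ by
\[
\phi_k(z)=\min\E[\Delta_k\mid z],
\]
where the minimum is over the $k$-feasible behaviors of the other agents from $z$ on. Set $\phi_k(z)=0$ if $k$ is not live at $z$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Once $\delta$ is fixed, $v$ lies in an interval of length at most $V:=\tau+e([n])\le2R\tau$.

The first lemma says that positive influence in one round, beyond a total of $V$, must be offset by negative influence in earlier rounds.

\begin{lemma}\label{lem:telescope}
For every position $z$, round $t$ and integer $0\le w\le N$,
\[
\sum_{k\le w,\ t(k)=t}\phi_k(z)^+\ \le\ V+\sum_{k\le w,\ t(k)<t}\phi_k(z)^- .
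\]
\end{lemma}
\begin{proof}
Let $z$ lie in round $s$. If $t<s$, the left side is zero, so assume $t\ge s$. For $0\le k\le N$, let $\mathcal B_k$ be the set of $k$-feasible behaviors of all agents that, in rounds $s,\dots,t-1$, contribute \emph{exactly} at the ranks at most $k$. Let $g(k)$ be the minimum of $\E[v\mid z]$ over $\mathcal B_k$.

If $t(k)\ge t$, then $\mathcal B_k\subseteq\mathcal B_{k-1}$, so $g(k)-g(k-1)\ge0$.

If $t(k)\le t$, we claim that $g(k)-g(k-1)\ge\phi_k(z)$. Take $\beta\in\mathcal B_k$ attaining $g(k)$, and change its action at $h_k$ to waiting. The result $\beta'$ belongs to $\mathcal B_{k-1}$, so
\[
g(k)-g(k-1)\ge\E_\beta[v\mid z]-\E_{\beta'}[v\mid z].
\]
If $k$ is not live at $z$, the right side is $0=\phi_k(z)$. Suppose $k$ is live. The proper prefixes of $h_k$ lie before round $t$, and are unranked or have rank above $k$. So from $z$ on, agent $i(k)$ waits at all of them. After $h_k$, she contributes under $\beta'$ at her next ranked history, since its rank is below $k$. The right side is therefore $\E[\Delta_k\mid z]$ for a $k$-feasible behavior of the others, which proves the claim.

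Thus $g(k)-g(k-1)$ is at least $\phi_k(z)^+$ if $t(k)=t$, at least $-\phi_k(z)^-$ if $t(k)<t$, and at least $0$ otherwise. Sum over $k\le w$ and use $g(w)-g(0)\le V$.
\end{proof}

Now fix a schedule $u$, and let $z_s$ be the round-$s$ position in its play. Define
\[
p_{k,s}=\E\big[\one[k\le u_{s-1}]\,\phi_k(z_s)^+\big],\qquad
q_{k,s}=\E\big[\one[k\le u_{s-1}]\,\phi_k(z_s)^-\big].
\]
The second lemma restricts~\eqref{eq:deleted} to an event in the play of $u$. The numbers $p_{k,s}$ bound the incentive borrowed from outside that event.

\begin{lemma}\label{lem:splice}
Let $s\le t(k)$. Let $A$ be an event determined by $\xi_{\le s}$ on which $k\le u_{s-1}$ and $i(k)$ has not contributed before round $s$ in the play of $u$. On $A$, let the other agents follow any $k$-feasible behavior from $z_s$ on. Then
\[
\E[\one_AD_k]\ \ge\ -m_{i(k)}\sum_{s'\le s}p_{k,s'} .
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the first round $s'<s$ in which $u_{s'}<k$ or $i(k)$ contributes in the play of $u$. Let $\sigma=s$ if there is no such round. Then $k\le u_{\sigma-1}$ always, and $\sigma=s$ on $A$.

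We define a behavior of the other agents. Before round $\sigma$ they follow $u$. From round $\sigma$ on, they follow the given behavior if $A$ occurs. Otherwise they follow a behavior attaining $\phi_k(z_\sigma)$, or any $k$-feasible behavior if $k$ is not live at $z_\sigma$. Each of these choices depends only on draws already made, and the resulting behavior is $k$-feasible.

If $i(k)$ waits, play reaches $z_\sigma$. If $k$ is not live there, then $h_k$ does not occur, because $\sigma\le t(k)$. So~\eqref{eq:deleted} and~\eqref{eq:DDelta} give
\[
0\le\E[\one_AD_k]+m_{i(k)}\E[\one_{A^c}\,\phi_k(z_\sigma)]
\le\E[\one_AD_k]+m_{i(k)}\sum_{s'\le s}p_{k,s'} .\qedhere
\]
\end{proof}

Together, the two lemmas bound the total influence, independently of the number of agents and histories.

\begin{lemma}\label{lem:total}
For every schedule, $\sum_{k}\sum_{s\le r}p_{k,s}\le3\cdot6^r\,V$.
\end{lemma}
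\begin{proof}
For $s\le t(k)$, apply Lemma~\ref{lem:splice} to the event $A=\{k\le u_{s-1},\ \phi_k(z_s)<0\}$ and a behavior attaining $\phi_k(z_s)$. Rank $k$ is live on $A$, so the lemma applies. By~\eqref{eq:DDelta}, $\E[\one_AD_k]\le-m_{i(k)}q_{k,s}$. Hence
\[
q_{k,s}\le\sum_{s'\le s}p_{k,s'} .
\]
This also holds for $s>t(k)$, where $q_{k,s}=0$.

Let $P(s,t)=\sum_{k:\,t(k)=t}p_{k,s}$. Apply Lemma~\ref{lem:telescope} with $z=z_s$ and $w=u_{s-1}$, and take expectations:
\[
P(s,t)\le V+\sum_{k:\,t(k)<t}q_{k,s}\le V+\sum_{t'<t}\ \sum_{s'\le s}P(s',t').
\]
Induction on $t$ gives $P(s,t)\le2^s3^tV$, since $1+2^{s+1}(3^t-3)/2\le2^s3^t$. Summing over $s,t\le r$ gives at most $2^{r+1}\cdot\frac32\,3^r\,V$.
\end{proof}

\subsection{The Recursion over Rounds}\label{sec:recursion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a schedule $u$ and a round $t$. Let $C$ be the amount contributed in round $t$ in the play of $u$. Below, $k$ ranges over the ranks with $t(k)=t$. Let $A_k$ be the event that $i(k)$ contributes at $h_k$ in this play. It is determined by $\xi_{\le t}$ and implies $k\le u_t$. We have $C=\sum_k\one_{A_k}e_{i(k)}$.

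On $A_k$, let $\beta_k$ be the behavior from $z_t$ in which the other agents contribute exactly at the ranks at most $k$. Let $G_k$ be the utility of $i(k)$ from contributing at $h_k$, minus her utility from never contributing, both against $\beta_k$. We bound $\sum_k\E[\one_{A_k}G_k]$ from both sides.

\emph{From below.} Fix all draws, and list the ranked histories that $i(k)$ meets from $h_k$ on if she always waits. The corresponding differences $D_l$ telescope, so $G_k=\sum_lD_l$, where $h_l$ ranges over $h_k$ and its ranked extensions. Each such $l$ is at most $k$, so $\beta_k$ is $l$-feasible. Apply Lemma~\ref{lem:splice} to each $l$, with $s=t$ and $A=A_k$. A history has at most one round-$t$ prefix, so each $l$ is used for at most one $k$. By Lemma~\ref{lem:total} and $\bar m\le R\bar e/\tau$,
\begin{equation}\label{eq:below}
\sum_k\E[\one_{A_k}G_k]\ \ge\ -\bar m\cdot3\cdot6^rV\ \ge\ -6R^2\,6^r\,\bar e .
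\end{equation}

\emph{From above.} Condition on $\xi_{\le t}$, and consider the ranks $k$ for which $A_k$ occurs. Let $y_k$ be the sum of $\delta$, the contributions before round $t$, and the round-$t$ contributions at ranks below $k$. The intervals $[y_k,y_k+e_{i(k)})$ are pairwise disjoint. Let $Z_k$ be the amount contributed after round $t$ when $i(k)$ contributes at $h_k$ against $\beta_k$. Put
\[
Y=\max_k\E[Z_k\mid\xi_{\le t}],
\]
with $Y=0$ if no $A_k$ occurs. Following $u$ before round $t$, and then staying at a maximizing $k$ (or at $0$), is again a schedule. Hence $\E[Y]\le X_{t+1}$.

Write $i=i(k)$. If she never contributes, the final value is at least $f(y_k)$. For $y\le y'$ we have $f(y')-f(y)\le y'-y+\tau\one[y<\tau\le y']$. Using $m_i\le1/2$ and $m_i\tau\le Re_i$, we get
\begin{align*}
G_k&\le m_i\big(f(y_k+e_i+Z_k)-f(y_k)\big)-e_i\\
&\le-\frac{e_i}2+\frac{Re_i}{\tau}Z_k+Re_i\,\one[y_k<\tau\le y_k+e_i+Z_k].
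\end{align*}
Take conditional expectations and sum over $k$. The first terms sum to $-C/2$. The second terms sum to at most $R^2Y$, because $C\le R\tau$. For the third terms, put $B=4R(Y+\bar e)$.
\begin{itemize}
\item If $y_k\ge\tau$, the term is zero.
\item If $y_k\le\tau-B$, Markov's inequality applied to $e_i+Z_k$ bounds its expectation by $e_i/4$. These terms sum to at most $C/4$.
\item The ranks with $\tau-B<y_k<\tau$ have total endowment at most $B+\bar e$, by disjointness. Their terms sum to at most $R(B+\bar e)$.
\end{itemize}
The conditional sum is therefore at most $-C/4+5R^2(Y+\bar e)$, and
\begin{equation}\label{eq:above}
\sum_k\E[\one_{A_k}G_k]\ \le\ -\tfrac14\E[C]+5R^2(X_{t+1}+\bar e).
\end{equation}

By~\eqref{eq:below} and~\eqref{eq:above}, $\E[C]\le20R^2X_{t+1}+28R^2\,6^r\bar e$. The later rounds of the play of $u$ add at most $X_{t+1}$ in expectation. Since $u$ was arbitrary,
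\[
X_t\le21R^2X_{t+1}+28R^2\,6^r\,\bar e .
\]
With $X_{r+1}=0$, this gives $X_1\le\frac{28}{20}(126R^2)^r\bar e\le(14R)^{2r}\bar e$, which is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
If the campaign guarantees cooperation, the project succeeds with probability one under the profile of Theorem~\ref{thm:lower}. Hence $\E[\delta]\ge\tau-(14R)^{2r}\bar e$. The bound on $r$ gives $(14R)^{2r}\le\sqrt n$, and $\bar e\le R\tau/n$.
\end{proof}

\section{A Campaign with Logarithmically Many Rounds}\label{sec:upper}

In this section we turn a valid pair $(S,\delta)$ into a guarantee. Write $L=\delta+e(S)$ and $\lambda_i=\max\{\tau,c_i\}$. The pair has \emph{margin} $\alpha\in(0,1]$ if
\[
L-c_i\ge\alpha\lambda_i\quad\text{for all }i\in S,\qquad
c_i-e_i\ge\alpha\lambda_i\quad\text{for all }i\in[n].
\]
The first condition says that success is worth a contribution. The second says that an unneeded contribution is a real loss.

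\begin{theorem}\label{thm:upper}
Suppose $\bar e<\tau$. Let $(S,\delta)$ be valid with margin $\alpha$ and $|S|\ge2$, and let $\varepsilon\in(0,1)$. There is a campaign with
\[
O\!\left(\frac1{\alpha^2}\log\frac{n}{\alpha\varepsilon}\right)
\]
rounds and cost at most $\delta+\varepsilon\tau$ that guarantees cooperation. After the deletions, every surviving profile has the same outcome, in which with probability at least $1-\varepsilon$ the investment is $\delta$ and exactly $S$ contributes. Every Nash equilibrium and every correlated equilibrium of the strategic form also has this outcome. The campaign depends on $\vec m$ only through $(S,\delta)$ and $\alpha$.
\end{theorem}

\subsection{The Campaign}

Call the agents in $S$ \emph{members}, ordered by index, and call the others \emph{outsiders}. The campaign has $T$ \emph{phases} of two rounds each. Let $T\ge2$ be the smallest integer such that
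\begin{equation}\label{eq:T}
(n+2)\left(1-\frac{\alpha^2}4\right)^{T-1}<\alpha\pi,
\qquad\text{where }\pi=\frac{\alpha\varepsilon}{4|S|(T^2+1)} .
\end{equation}
Then $T=O(\alpha^{-2}\log(n/(\alpha\varepsilon)))$. The first draw secretly selects a \emph{run}. Usually this is the \emph{main run} of Algorithm~\ref{alg:main}. In every run, all messages that we do not specify are blank.

\begin{algorithm}[htb]
\caption{The main run}\label{alg:main}
\textbf{Input}: a valid pair $(S,\delta)$, its margin $\alpha$, and the number of phases $T$
\begin{algorithmic}[1]
\STATE invest $\delta$ and set $b=0$ \hfill //$b$ counts the failed appeals
\FOR{$j=1,\dots,T$}
\STATE in round $2j-1$, send \textsc{appeal} to every member who has not contributed
\STATE \textbf{if} all members have now contributed, \textbf{break}
\STATE set $b=j$; \textbf{if} $j=T$, \textbf{break}
\STATE in round $2j$, send \textsc{call} to the first member who has not contributed
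\STATE draw $\xi_{2j+1}$: \emph{stop} with probability $\frac{\alpha^2}4$, \emph{check} with probability $\frac\alpha2-\frac{\alpha^2}4$, and \emph{go} otherwise
\STATE \textbf{if} the draw is \emph{stop}, or it is \emph{check} and the called member waited, \textbf{break}
\ENDFOR
\STATE in round $2T$, send the number $b$ to every outsider
\end{algorithmic}
\end{algorithm}

Once a member is called, she remains the first missing member until she contributes. So every history in the main run that ends in \textsc{appeal} or \textsc{call} has one of the forms
\begin{align*}
&(\textsc{appeal},\text{blank})^{a}\,(\textsc{appeal},\textsc{call})^{j-1-a}\,\textsc{appeal},&&0\le a<j\le T,\\
&(\textsc{appeal},\text{blank})^{a}\,(\textsc{appeal},\textsc{call})^{j-a},&&0\le a<j<T.
\end{align*}
We refer to these as the \emph{appeal histories} and the \emph{call histories} of phase $j$, and together as \emph{requests}. Each member has $T^2$ requests.

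The other runs are as follows.
\begin{itemize}
\item The \emph{funded run} has probability $2\varepsilon/3$. The planner invests $\tau$ and sends \textsc{rest} to the members in round $1$. With probability $1/2$ it also sends \textsc{rest} to the outsiders in round $1$. Otherwise it sends them a uniformly random number from $\{0,\dots,T\}$ in round $2T$.
\item For each member $i$, a \emph{solo drill} has probability $\pi$. The planner invests $L-e_i$, sends \textsc{rest} to everyone in round $1$, and sends \textsc{finish} to $i$ in round $2T$.
\item For each member $i$ and each of her requests $h$, a \emph{pair drill} $(i,h)$ has probability $\pi$. Let $i'$ be a fixed member other than $i$. The planner invests $L-e_i-e_{i'}$. It sends the messages of $h$ to $i$, and sends \textsc{rest} to everyone else in round $1$. In round $2T$, it sends \textsc{finish} to $i'$ if and only if $i$ contributed by the last round of $h$.
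\end{itemize}
The drills have total probability $\alpha\varepsilon/4$. The main run takes the remaining probability, which exceeds $1-\varepsilon$. By~\eqref{eq:valid} every investment lies in $[0,\tau]$, so the cost is at most $\delta+\varepsilon\tau$.

\subsection{Analysis}

We divide agent $i$'s utility by $m_i\lambda_i$. Up to an additive constant, her \emph{payoff} is then $(v-c_i\one[i\text{ contributes}])/\lambda_i$. The following facts are immediate from~\eqref{eq:valid} and the margin.
\begin{enumerate}
\item[(F1)] Contributions by others never lower an agent's payoff.
\item[(F2)] With the others' actions fixed, her own contribution changes her payoff by at most $1$. If the project succeeds without her, it lowers her payoff by at least $\alpha$.
\item[(F3)] A member prefers contributing to a total of $L$ over any outcome in which the project fails, by at least $\alpha$.
\item[(F4)] In the main run, the project fails if the contributors form a proper subset of $S$. Any two payoffs of an agent in that run differ by at most $n+2$, since $\delta<\tau$ and $\bar e<\tau$.
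\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We give a sequence of deletions. Each comparison holds for every conjecture, and hence for every distribution over conjectures.

\emph{Step 1: agents told to rest.} Consider a history consisting of \textsc{rest} followed by blanks. This agent's actions affect nobody's messages, and hence nobody's actions. Compare contributing now with never contributing. With probability at least $\varepsilon/3$ the history arises in the funded run, where contributing loses at least $\alpha$. Otherwise it arises in drills, which have probability at most $\alpha\varepsilon/4$, and there contributing gains at most $1$. So we delete contributing at all these histories.

\emph{Step 2: agents told to finish.} By Step 1, a member $i$ who receives \textsc{finish} knows that the final total without her is $L-e_i<\tau$. By (F3) we delete waiting there.

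\emph{Step 3: outsiders do not move early.} An outsider's actions affect nobody's messages. If she receives the number $0$, the project succeeds without her, so we delete contributing there. Now consider an all-blank history before round $2T$. Contributing at once is strictly worse than waiting until round $2T$ and then contributing unless the number is $0$. The inequality is strict because the funded run sends $0$ with positive probability. So we delete contributing at these histories too.

\emph{Step 4: what the drills add.} Let $h$ be a request of member $i$. Fix a continuation that waits at $h$. We may assume that it respects all earlier deletions, because some best continuation among those that wait at $h$ does. Her \emph{gain} is her payoff from contributing at $h$ minus her payoff from this continuation, taken to be zero if $h$ does not occur. To delete waiting at $h$, it suffices that the expected gain is always positive.

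Outside the main run, $h$ occurs only in the pair drills $(i,h')$ in which $h'$ equals or extends $h$. In such a drill, Steps 1 and 2 show that the total is $L$ if she contributes by the end of $h'$, and that the project fails otherwise. By (F3) her gain is nonnegative in all of these drills, and at least $\alpha$ in the drill $(i,h)$. So the drills add at least $\alpha\pi$ to the expected gain.

\emph{Step 5: the last appeal.} The main run reaches phase $T$ with probability at most $(1-\alpha^2/4)^{T-1}$, whatever the agents do. By (F4) and~\eqref{eq:T}, the expected loss there is less than $\alpha\pi$. So we delete waiting at all appeal histories of phase $T$.

\emph{Step 6: backward induction.} Let $j<T$, and suppose that waiting has been deleted at all appeal histories of phase $j+1$. Then appeal $j+1$ succeeds whenever it is made. In the main run, therefore, $b=j$ exactly when appeal $j$ is made and fails. We make three groups of deletions.

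\emph{(a) Outsiders who receive the number $j$.} The event that appeal $j$ is made and fails is independent of $\xi_{2j+1}$. If that draw is \emph{go}, all members contribute. So by (F2), conditional on $b=j$ in the main run, contributing changes the outsider's expected payoff by at most
\[
\frac\alpha2-\Big(1-\frac\alpha2\Big)\alpha\le0 .
\]
The funded run also sends $j$ with positive probability, and there contributing is strictly worse. We delete contributing. Together with Step 3, this means that no outsider contributes when $b=j$.

\emph{(b) Call histories of phase $j$.} Condition on the draws up to round $2j$ in a main run in which member $i$ is called. If appeal $j+1$ is made, her continuation contributes there. Hence $b=j$ whichever action she takes now, and no outsider contributes. If appeal $j+1$ is not made, she sees only blanks. Her continuation then either contributes at some point or never does. There are three cases.
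\begin{itemize}
\item On \emph{go}, exactly $S$ contributes under both actions, so the gain is $0$.
\item On \emph{check}, contributing now leads to $S$, while waiting leads to a subset of $S$. The gain is nonnegative by (F1) if she contributes later. It is at least $\alpha$ by (F3) and (F4) if she never does.
\item On \emph{stop}, the other agents receive the same messages under both actions, so they act identically. The gain is $0$ if she contributes later, and at least $-1$ by (F2) if she never does.
\end{itemize}
Since $(\frac\alpha2-\frac{\alpha^2}4)\alpha\ge\frac{\alpha^2}4$, the expected gain in the main run is nonnegative for both kinds of continuation. By Step 4 we delete waiting.

\emph{(c) Appeal histories of phase $j$.} We treat the members in order. When we reach $i$, every earlier member has contributed by the end of round $2j-1$ whenever appeal $j$ is made. So if $i$ waits in the main run, she is called, and by (b) she then contributes. She gives up her endowment under either action. Fix all draws, and let $M$ be the set of other members who have not contributed by the end of round $2j-1$.

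If $M=\emptyset$, contributing now leads to a superset of $S$. Waiting leads to $b=j$, and so to exactly $S$.

If $M\ne\emptyset$, contributing now passes the call to the first member $i''$ of $M$, who accepts it by (b). Under both actions the called member contributes and $b=j$, and appeal $j+1$ is made unless the draw is \emph{stop}. If it is made, the final set is $S$ under both actions. If it is not, the members of $M\setminus\{i''\}$ receive the same messages under both actions and act identically, while $i''$ surely contributes if $i$ contributes now.

In every case, the final set when she contributes now contains the final set when she waits. By (F1) her gain in the main run is nonnegative, and by Step 4 we delete waiting. This completes the induction.

\emph{The outcome.} After the case $j=1$, every member contributes on her first \textsc{appeal}. In the main run, $S$ contributes in round $1$, and the outsiders receive $0$ and wait. In each drill the total is $L$. In the funded run, contributing has been deleted everywhere except at the outsiders' histories that end in the number $T$. By Step 5 that number is now sent only in the funded run, so we delete contributing there as well. All surviving profiles thus have the same outcome, and the project always succeeds.

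\emph{Equilibria.} Every deletion above was made at a history that the funded run or a drill produces with positive probability under every conjecture, provided that its owner waits. In a Nash or correlated equilibrium, each plan in use is a best response to a distribution over the others' plans in use. By induction along the deletions, such a plan takes a deleted action only at histories that its own earlier contribution rules out. It therefore plays like a surviving plan.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $S$ be an inclusion-minimal set with $e(S)\ge\tau$. Regularity gives $\bar e<\tau$, so $|S|\ge2$. It also gives $\tau/R\le c_i\le\tau R/(R+1)$ for all $i$. So $(S,0)$ is valid and $\lambda_i=\tau$. Moreover, $L-c_i\ge\tau/(R+1)$ and $c_i-e_i=(1-m_i)c_i\ge\tau/(2R)$. Apply Theorem~\ref{thm:upper} with $\alpha=1/(2R)$, noting that $2R\le n$.
\end{proof}

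The campaign also upgrades the external investments computed in~\cite{CTY}, at almost no extra cost.

\begin{corollary}\label{cor:valid}
Suppose $\bar e<\tau$. For every valid $(S,\delta)$ with $|S|\ge2$ and every $\eta>0$, some campaign guarantees cooperation at cost at most $\delta+\eta$.
\end{corollary}
\begin{proof}
The upper inequalities in~\eqref{eq:valid} are strict. So we can raise $\delta$ by a small positive amount, at most $\eta/2$, and keep the pair valid. The new pair has a positive margin, because $c_i>e_i$ for all $i$. Apply Theorem~\ref{thm:upper} with $\varepsilon\tau\le\eta/2$.
\end{proof}

The margin in this corollary can be tiny, and then the campaign is long.

\begin{remark}
A fixed matching rate $\rho$ with $(1+\rho)\bar m<1$, the second intervention of~\cite{CTY}, produces the pivotal participation game $((1+\rho)\vec e,(1+\rho)\vec m,\tau)$, with all utilities divided by $1+\rho$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore apply on top of a fixed matching fund whenever this rescaled instance satisfies their hypotheses.
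\end{remark}

\section{Discussion and Conclusion}

We determined how many rounds a planner needs in order to guarantee cooperation cheaply in regular pivotal participation games. For fixed $R$, the answer is $\Theta(\log n)$. With a small enough multiple of $\log n$ rounds, the planner pays for almost the whole project, although cooperative equilibria exist for free. With a large enough multiple, messages and a vanishing expected investment remove both coordination failure and the failures caused by free riding.

The results have limits, and each suggests a question. The lower bound concerns the deletion process of Definition~\ref{def:guarantee}. For two or more rounds, it does not assert that a failing Nash equilibrium exists. It also assumes that the investment is drawn before play, so it does not cover grants that react arbitrarily to contributions. Our campaign relies on commitment, on contributions being visible only to the planner, and on the planner's ability to fund the project alone with a small probability. We do not know how many rounds are needed when all messages must be public. The two bounds also depend differently on $R$, and the right dependence is open. Finally, our planner needs only bounds on the reward levels, but it must know that every member gains from success. It would be interesting to learn what can be guaranteed when some members may privately prefer never to contribute.

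\begin{thebibliography}{99}
\bibitem{AM} D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 60(5), 1992.
\bibitem{And} J. Andreoni. Toward a theory of charitable fund-raising. \emph{Journal of Political Economy}, 106(6), 1998.
\bibitem{BL} M. Bagnoli and B. L. Lipman. Provision of public goods: Fully implementing the core through private contributions. \emph{Review of Economic Studies}, 56(4), 1989.
\bibitem{BZ} D. Basak and Z. Zhou. Diffusing coordination risk. \emph{American Economic Review}, 110(1), 2020.
\bibitem{CTY} Y. Chen, B. Tao, and F.-Y. Yu. Cooperation in threshold public projects with binary actions. In \emph{IJCAI}, 2021. arXiv:2105.08572.
\bibitem{DFM} E. Dekel, D. Fudenberg, and S. Morris. Interim correlated rationalizability. \emph{Theoretical Economics}, 2(1), 2007.
\bibitem{DE} L. Doval and J. C. Ely. Sequential information design. \emph{Econometrica}, 88(6), 2020.
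\bibitem{FC} F. Farhadi and M. Chli. Robust information design for multi-agent systems with complementarities: Smallest-equilibrium threshold policies. arXiv:2602.22915, 2026.
\bibitem{Gal} D. Gale. Dynamic coordination games. \emph{Economic Theory}, 5(1), 1995.
\bibitem{KM} A. Kajii and S. Morris. The robustness of equilibria to incomplete information. \emph{Econometrica}, 65(6), 1997.
\bibitem{KK} M. Kleiman and B. Kilmer. The dynamics of deterrence. \emph{Proceedings of the National Academy of Sciences}, 106(34), 2009.
\bibitem{KSU} A. Koh, S. Sanguanmoo, and K. Uzui. Informational puts. Working paper, 2024.
\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14(1), 1996.
\bibitem{MOT} S. Morris, D. Oyama, and S. Takahashi. Implementation via information design in binary-action supermodular games. \emph{Econometrica}, 92(3), 2024.
\bibitem{OT} D. Oyama and S. Takahashi. Generalized belief operator and robustness in binary-action supermodular games. \emph{Econometrica}, 88(2), 2020.
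\bibitem{PR} T. R. Palfrey and H. Rosenthal. Participation and the provision of discrete public goods: A strategic analysis. \emph{Journal of Public Economics}, 24(2), 1984.
\bibitem{Rub} A. Rubinstein. The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{American Economic Review}, 79(3), 1989.
\bibitem{Seg} I. Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? \emph{Journal of Economic Theory}, 113(2), 2003.
\bibitem{Tab} A. Tabarrok. The private provision of public goods via dominant assurance contracts. \emph{Public Choice}, 96, 1998.
\bibitem{Ui} T. Ui. Robust equilibria of potential games. \emph{Econometrica}, 69(5), 2001.
\bibitem{Win} E. Winter. Incentives and discrimination. \emph{American Economic Review}, 94(3), 2004.
\end{thebibliography}

\end{document}
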